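\documentclass{amsart}

\usepackage{stmaryrd}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{example}[theorem]{Example}
\newtheorem{problem}{Problem}

\newcommand{\R}{\mathbb{R}}
\newcommand{\M}{\mathbf{M}}
\newcommand{\Hone}{\mathcal{H}^1}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\res}{\mathbin{\llcorner}}
\newcommand{\cur}{\underline{\underline{\tau}}}

\title[Existence of optimal transport multi-paths]{An elementary existence proof for optimal transport multi-paths}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2020]{49Q22}
\keywords{ramified transportation, capacity constraint, transport multi-path, traffic plan, rectifiable current}

\begin{document}

\begin{abstract}
Xia and Sun proved that ramified transportation with a capacity constraint has an optimal transport multi-path, and they bounded the number of its components. Their proof rests on the compactness theorem for real rectifiable currents and on the lower semicontinuity of the $\alpha$-mass. This article gives a short proof that uses neither and takes only textbook measure theory for granted. We minimize an energy on measures on curves, in which the speed of a curve is replaced by its Lipschitz constant. Lower semicontinuity then follows from the portmanteau theorem, and rectifiability from Tonelli's theorem. We also settle the endpoint $\alpha=1$, where the answer depends on whether transport paths are required to be rectifiable.
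\end{abstract}

\maketitle

\section{Introduction}

In Monge--Kantorovich transportation, each particle pays for its own trip. Ramified, or branched, transportation rewards particles for sharing a route: a flow of size $\theta$ costs $\theta^\alpha$ per unit length, where $\alpha<1$. The Eulerian model of this problem is due to Xia \cite{xia2003}. The Lagrangian model is due to Maddalena, Solimini and Morel \cite{msm}, and was developed by Bernot, Caselles and Morel \cite{bcm,book}.

Let $\mu^-$ and $\mu^+$ be compactly supported Radon measures on $\R^m$ with $\|\mu^-\|=\|\mu^+\|>0$. In the Eulerian model, a \emph{transport path} from $\mu^-$ to $\mu^+$ is a real rectifiable $1$-current $T$ with $\partial T=\mu^+-\mu^-$, and we write $T\in Path(\mu^-,\mu^+)$. If $T$ has multiplicity $\theta$ on the rectifiable set $M$, its cost is the \emph{$\alpha$-mass}
\[
\M_\alpha(T)=\int_M\theta^\alpha\,d\Hone .
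\]
To model carriers of limited capacity, Xia and Sun \cite{xs} posed the following problem.

\begin{problem}\label{prob}
Let $\alpha\in(0,1)$ and $c>0$. Let $Path_c(\mu^-,\mu^+)$ consist of the finite or infinite lists $\vec T=(T_1,T_2,\dots)$, called transport multi-paths, for which there are measures $\mu_k^\pm$ with
\[
T_k\in Path(\mu_k^-,\mu_k^+),\qquad \sum_k\mu_k^\pm=\mu^\pm,\qquad 0<\|\mu_k^-\|=\|\mu_k^+\|\le c .
\]
Minimize $\M_\alpha(\vec T):=\sum_k\M_\alpha(T_k)$ over $Path_c(\mu^-,\mu^+)$.
\end{problem}

Their main theorem \cite[Theorem 3.3]{xs} says that for $\alpha>1-1/m$ there is a minimizer with fewer than $2\|\mu^-\|/c+1$ components. The proof merges small components and passes to the limit in the space of currents. The substantial steps are quoted. One needs to know that the limit is rectifiable, which for real multiplicities comes from White's theorem on flat chains \cite{white}, and that $\M_\alpha$ is lower semicontinuous (see \cite{cdms}). The proof also uses the unconstrained existence theorem of \cite{xia2003}, and the bound $\theta\le c$, which holds by Smirnov's theorem \cite{smirnov} once cycles are removed. The recent survey \cite{xia2026} also treats the unconstrained problem through compactness of currents and White's theorem.

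This article proves the theorem without quoting any of these results. We turn each component into a measure on curves, take the limit there, and turn the limit back into a current. No compactness or semicontinuity theorem for rectifiable currents is needed.

The closest earlier work is that of Pegon \cite{pegon}, who simplified the Lagrangian existence theory of \cite{msm,bcm,book} and its equivalence with the Eulerian model, without a capacity constraint. We follow that scheme and shorten its two main steps.
\begin{itemize}
\item \emph{Semicontinuity.} We parametrize all curves on $[0,1]$, and in the usual energy we replace the speed by the Lipschitz constant. The integrand is then itself lower semicontinuous. This removes the stopping times and the weak limits of velocities in \cite[\S1.3]{pegon}.
\item \emph{Rectifiability.} That finite energy forces rectifiability goes back to \cite{bcm,book}. The proof in \cite[\S2.1]{pegon} uses Besicovitch's density criterion and the existence of subsets of finite Hausdorff measure. We need only the standard exhaustion of a measure by curves and one exchange of integrals, namely \eqref{eq:key}.
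\end{itemize}
Three further ingredients are borrowed, and we include their short proofs. They are the merging of small components \cite{xs}, the dyadic construction of a path of finite cost \cite{xia2003}, and Santambrogio's flow argument for Smirnov's theorem \cite{santambrogio}.

We fix notation and decompose a current into curves in \S2. In \S3 we prove the existence theorem, Theorem \ref{thm:main}, with a slightly better bound on the number of components. The statement in \cite{xs} also lists the value $\alpha=1$, which lies outside Problem \ref{prob}. We show in \S4 that it holds there if paths are vector measures, as in \cite{xia2003}, and that it fails for $m\ge2$ if they must be rectifiable.

\section{Preliminaries}

Until \S4 we assume $0<\alpha<1$. We use the conventions $0^{\alpha-1}=\infty$ and $0\cdot\infty=0$.

\subsection{Notions from geometric measure theory}
\subsubsection{Currents (see \cite{federer})}
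We identify a $1$-current $T$ of locally finite mass with an $\R^m$-valued measure. Its variation measure is $\|T\|$, its mass is $\M(T)=\|T\|(\R^m)$, and $\partial T=-\operatorname{div}T$. It is \emph{rectifiable}, written $T=\cur(M,\theta,\xi)$, if $T=\theta\xi\,\Hone\res M$. Here $M$ is a countably $1$-rectifiable Borel set, $\xi$ is a unit tangent field of $M$, and $\theta\ge0$ is locally integrable. The oriented segment from $x$ to $y$ is $\llbracket x,y\rrbracket$. A series of rectifiable currents with summable masses has a rectifiable sum. The $\alpha$-mass is subadditive on such series, because $s\mapsto s^\alpha$ is subadditive.

\subsubsection{Curves}
Let $\Gamma=C([0,1];\R^m)$, with the uniform norm. The Lipschitz constant $\ell(\gamma)\in[0,\infty]$ is lower semicontinuous on $\Gamma$. A Lipschitz curve is an \emph{arc} if it is constant, or if it is injective and $|\gamma'|=\ell(\gamma)$ a.e. For Lipschitz $\gamma$ and Borel $\phi\ge0$, the area formula gives
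\begin{equation}\label{eq:area}
\int_{\im\gamma}\phi\,d\Hone\le\int_0^1\phi(\gamma)|\gamma'|\,dt\le\ell(\gamma)\int_0^1\phi(\gamma)\,dt,
\end{equation}
with equality throughout for arcs. Recall also that $\gamma'=0$ a.e. on the preimage of an $\Hone$-null set. If $M$ is rectifiable, then $\gamma'(t)$ is tangent to $M$ for a.e. $t\in\gamma^{-1}(M)$.

\subsection{Notions from optimal transportation}
\subsubsection{Traffic plans}
A \emph{traffic plan} is a finite Borel measure $\eta$ on $\Gamma$. It goes \emph{from} its image under $\gamma\mapsto\gamma(0)$ \emph{to} its image under $\gamma\mapsto\gamma(1)$. We associate with it a function $\theta_\eta$ and a measure $\nu_\eta$ on $\R^m$:
\[
\theta_\eta(x)=\eta(\{\gamma:x\in\im\gamma\}),\qquad
\int\phi\,d\nu_\eta=\int_\Gamma\int_0^1\ell(\gamma)\,\phi(\gamma(t))\,dt\,d\eta(\gamma).
\]
If $\nu_\eta$ is finite, then $\eta$-a.e. curve is Lipschitz. In that case \eqref{eq:area} and Tonelli's theorem give, for each countably $1$-rectifiable Borel set $M$,
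\begin{equation}\label{eq:density}
\nu_\eta\res M\ge\theta_\eta\,\Hone\res M,\quad\text{with equality if $\eta$ is concentrated on arcs.}
\end{equation}

Finite measures on a Polish space carry the narrow topology, which is again Polish. Products of convergent sequences of measures converge. By the portmanteau theorem, the measure of a closed set is upper semicontinuous in the measure, and the integral of a nonnegative lower semicontinuous function is lower semicontinuous (see \cite{billingsley}). The sets $\{\gamma:|\gamma(0)|\le R,\ \ell(\gamma)\le R\}$ are compact, so Markov's inequality and Prokhorov's theorem yield the following criterion.
\begin{itemize}
\item[(C)] A sequence of traffic plans $\eta_n$ has a convergent subsequence if its starting measures are tight and of bounded mass, and $\sup_n\int\ell\,d\eta_n<\infty$.
\end{itemize}

\subsubsection{Decomposition into arcs}
The next statement is a weak form of Smirnov's theorem \cite{smirnov}. For completeness we prove it, following Santambrogio \cite{santambrogio}.

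\begin{proposition}\label{prop:arcs}
Let $T$ be a compactly supported $1$-current of finite mass with $\partial T=\mu^+-\mu^-$. There is a traffic plan $\eta$ from $\mu^-$ to $\mu^+$, concentrated on arcs, with $\nu_\eta\le\|T\|$.
\end{proposition}

\begin{proof}
Given $\gamma\in\Gamma$, let $\gamma^*$ minimize $\ell$ among the curves in $\im\gamma$ from $\gamma(0)$ to $\gamma(1)$. By the Arzel\`a--Ascoli theorem, the minimum is attained and is lower semicontinuous in $\gamma$. The minimizing pairs $(\gamma,\gamma^*)$ therefore form a Borel set with nonempty sections, and such a set has a universally measurable selection \cite[Theorem 18.1]{kechris}. If $\gamma$ is Lipschitz, then $\gamma^*$ is an arc, since otherwise reparametrizing or deleting a loop would lower $\ell$. Write $\sigma^*$ for the image of a traffic plan $\sigma$ under $\gamma\mapsto\gamma^*$.

Let $\rho_\varepsilon$ be the probability density proportional to $(\varepsilon^2+|x|^2)^{-m}$. For $0\le t\le1$ put
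\[
f_t=\rho_\varepsilon*\big((1-t)\mu^-+t\mu^+\big),\qquad v_t=(\rho_\varepsilon*T)/f_t .
\]
The field $v$ is smooth. It is bounded, because $\rho_\varepsilon(x-y)/\rho_\varepsilon(x-z)$ is bounded when $y$ and $z$ stay in a compact set. Since $\partial_tf_t+\operatorname{div}(f_tv_t)=0$, the flow of $v$ carries $f_0\,dx$ to $f_t\,dx$. Let $\sigma_\varepsilon$ be the image of $f_0\,dx$ under the map sending a point to its flow line. By \eqref{eq:area}, every bounded continuous $\phi\ge0$ satisfies
\[
\int\phi\,d\nu_{\sigma_\varepsilon^*}\le\int_0^1\!\!\int\phi\,|v_t|f_t\,dx\,dt\le\int\rho_\varepsilon*\phi\;d\|T\| .
\]
Taking $\phi=1$ and using (C), we obtain a limit $\sigma$ of $\sigma_\varepsilon^*$ along a sequence $\varepsilon\to0$. It goes from $\mu^-$ to $\mu^+$. Also $\nu_\sigma\le\|T\|$, because $\ell(\gamma)\phi(\gamma(t))$ is lower semicontinuous in $(\gamma,t)$. By \eqref{eq:area} again, $\eta=\sigma^*$ satisfies $\nu_\eta\le\nu_\sigma$.
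\end{proof}

\section{Existence of a minimizing multi-path}

Define the \emph{energy} of a traffic plan by
\[
E(\eta):=\int\theta_\eta^{\alpha-1}\,d\nu_\eta
=\int_\Gamma\int_0^1\ell(\gamma)\,\theta_\eta(\gamma(t))^{\alpha-1}\,dt\,d\eta(\gamma).
\]
With $|\gamma'(t)|$ in place of $\ell(\gamma)$, this is the energy of \cite{bcm}.

\begin{lemma}\label{lem:energy}
The energy has the following properties.
\begin{itemize}
\item[(a)] $E(\sum_k\eta_k)\le\sum_kE(\eta_k)$ whenever $\sum_k\|\eta_k\|<\infty$.
\item[(b)] $\|\nu_\eta\|=\int\ell\,d\eta\le\|\eta\|^{1-\alpha}E(\eta)$.
\item[(c)] $E$ is lower semicontinuous.
\end{itemize}
\end{lemma}

\begin{proof}
For $\eta=\sum_k\eta_k$ we have $\nu_\eta=\sum_k\nu_{\eta_k}$ and $\theta_\eta\ge\theta_{\eta_k}$, which gives (a). Part (b) follows from $\theta_\eta\le\|\eta\|$.

For (c), note that $\theta_\eta(x)$ is the $(\eta\otimes\delta_x)$-measure of the closed set $\{(\gamma,y):y\in\im\gamma\}$. Hence it is upper semicontinuous in $(\eta,x)$. It follows that
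\[
G(\eta,\gamma,t):=\ell(\gamma)\,\theta_\eta(\gamma(t))^{\alpha-1}
\]
is lower semicontinuous, being a product of two nonnegative lower semicontinuous functions. By the portmanteau theorem, so is $E(\eta)=\int G\,d(\delta_\eta\otimes\eta\otimes dt)$.
\end{proof}

The next two lemmas convert traffic plans into transport paths and back.

\begin{lemma}\label{lem:down}
If $\eta$ is a traffic plan from $\mu^-$ to $\mu^+$ with $E(\eta)<\infty$, then there is $T\in Path(\mu^-,\mu^+)$ with $\M_\alpha(T)\le E(\eta)$.
\end{lemma}

\begin{proof}
The measure $\nu_\eta$ is finite by Lemma \ref{lem:energy}(b). Among the countable unions of images of Lipschitz curves, choose one, $M$, of largest $\nu_\eta$-measure. (Take the union of a maximizing sequence.) Then $\nu_\eta(\im\gamma\setminus M)=0$ for every Lipschitz $\gamma$, so Tonelli's theorem gives
\begin{equation}\label{eq:key}
\int_{\R^m\setminus M}\theta_\eta\,d\nu_\eta=\int_\Gamma\nu_\eta(\im\gamma\setminus M)\,d\eta(\gamma)=0 .
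\end{equation}
But $\theta_\eta>0$ holds $\nu_\eta$-a.e., because $E(\eta)<\infty$ and $\alpha<1$. Hence $\nu_\eta$ is concentrated on $M$.

Define the vector measure
\[
T(A)=\int_\Gamma\int_0^1\mathbf 1_A(\gamma(t))\,\gamma'(t)\,dt\,d\eta(\gamma).
\]
Then $\partial T=\mu^+-\mu^-$ and $\|T\|\le\nu_\eta$, so $T$ is concentrated on $M$. By the facts recalled after \eqref{eq:area}, $T$ vanishes on $\Hone$-null sets and is tangent to $M$. The Radon--Nikodym theorem therefore gives $T=\cur(M,\theta,\xi)$ for some $\theta$ and $\xi$.

Put $\Theta=\max\{\theta,\theta_\eta\}$. From $\|T\|\le\nu_\eta$ and \eqref{eq:density} we get $\Theta\,\Hone\res M\le\nu_\eta$. Consequently
\[
\M_\alpha(T)\le\int_M\Theta^\alpha\,d\Hone\le\int_M\theta_\eta^{\alpha-1}\,\Theta\,d\Hone\le E(\eta).\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:up}
For every $T\in Path(\mu^-,\mu^+)$ and $\varepsilon>0$, there is a traffic plan $\eta$ from $\mu^-$ to $\mu^+$ with $E(\eta)\le\M_\alpha(T)+\varepsilon$, provided $\M_\alpha(T)<\infty$.
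\end{lemma}

\begin{proof}
Write $T=\cur(M,\theta,\xi)$. If $T$ has compact support, take $\eta$ from Proposition \ref{prop:arcs}. Then $\nu_\eta\le\theta\,\Hone\res M$, so \eqref{eq:density} gives $\nu_\eta=\theta_\eta\,\Hone\res M$ and $\theta_\eta\le\theta$ a.e. on $M$. Thus
\[
E(\eta)=\int_M\theta_\eta^\alpha\,d\Hone\le\M_\alpha(T).
\]

Otherwise we first cut $T$ off outside a ball $B_R$ centered at $0$. For a.e. large $R$, slicing gives
\[
\partial(T\res B_R)=\mu^+-\mu^-+\sum_{x\in M\cap\partial B_R}a_x\delta_x,\qquad |a_x|=\theta(x).
\]
The coefficients are summable, and their sum is $0$, as one sees by testing with $1$. Hence $T\res B_R-\sum_xa_x\llbracket0,x\rrbracket$ is a compactly supported member of $Path(\mu^-,\mu^+)$. Its cost is at most $\M_\alpha(T)+Rg(R)$, where $g(R)=\sum_x|a_x|^\alpha$. The coarea formula gives $\int g\,dR\le\M_\alpha(T)<\infty$, so we can choose $R$ with $Rg(R)<\varepsilon$.
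\end{proof}

\begin{theorem}\label{thm:main}
Let $\mu^\pm$ be compactly supported Radon measures on $\R^m$ of equal positive mass, let $c>0$, and let $1-1/m<\alpha<1$. Then $\M_\alpha$ attains its minimum over $Path_c(\mu^-,\mu^+)$ at a multi-path $\vec T^*=(T_1,\dots,T_N)$ of finite cost, with $N=1$ or $N<2\|\mu^-\|/c$. In particular,
\[
N<\frac{2\|\mu^-\|}{c}+1 .
\]
The same holds for every $\alpha\in(0,1)$ for which some multi-path has finite cost.
\end{theorem}

\begin{proof}
Let $I$ be the infimum in Problem \ref{prob}.

\emph{Step 1: $I<\infty$ when $\alpha>1-1/m$.}
Put $\mu=\mu^+-\mu^-$, and enclose both supports in a half-open cube. For a dyadic subcube $q$, let $z_q$ be its center and $\hat q$ its parent. For $j\ge1$ let
\[
P_j=\sum_q\mu(q)\,\llbracket z_{\hat q},z_q\rrbracket,
\]
where $q$ runs over the $2^{jm}$ cubes of generation $j$. Since $\sum_q|\mu(q)|\le2\|\mu^-\|$, we have $\M(P_j)\le C2^{-j}$. H\"older's inequality gives $\M_\alpha(P_j)\le C2^{-j}2^{jm(1-\alpha)}$. Both bounds are summable, and $\partial(P_1+\dots+P_j)=\sum_q\mu(q)\delta_{z_q}$ tends to $\mu$. So $S=\sum_jP_j$ belongs to $Path(\mu^-,\mu^+)$ and has finite cost. For $L=\lceil\|\mu^-\|/c\rceil$, the list of $L$ copies of $S/L$ is a multi-path of finite cost.

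\emph{Step 2: merging.}
Call a list of traffic plans \emph{admissible} if each has mass at most $c$ and their sum goes from $\mu^-$ to $\mu^+$. Take a multi-path of cost less than $I+1/n$, and apply Lemma \ref{lem:up} to its $k$-th component with $\varepsilon=2^{-k}/n$. This gives an admissible list $(\eta_k^n)_k$ with
\begin{equation}\label{eq:min}
\sum_kE(\eta_k^n)\le I+2/n .
\end{equation}
If the list is infinite, replace a tail of total mass at most $c$ by its sum. Then, as long as two members have total mass at most $c$, replace them by their sum. The list stays admissible, and \eqref{eq:min} persists by Lemma \ref{lem:energy}(a). Let $N_n$ be its final length. If $N_n\ge2$, adding the inequalities $\|\eta_k^n\|+\|\eta_{k+1}^n\|>c$ over $k$ modulo $N_n$ gives $2\|\mu^-\|>N_nc$.

\emph{Step 3: the limit.}
By Lemma \ref{lem:energy}(b), $\int\ell\,d\eta_k^n\le c^{1-\alpha}(I+2)$. Using (C), pass to a subsequence along which $N_n$ is constant and each $\eta_k^n$ converges to some $\eta_k$. Masses and endpoint measures pass to the limit, so $(\eta_k)_k$ is admissible. By Lemma \ref{lem:energy}(c) and \eqref{eq:min}, $\sum_kE(\eta_k)\le I$. Discard the $\eta_k$ that vanish, and apply Lemma \ref{lem:down} to the others. The resulting paths form a multi-path $\vec T^*\in Path_c(\mu^-,\mu^+)$ with at most $N_n$ components and $\M_\alpha(\vec T^*)\le I$.
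\end{proof}

\section{Case study: The exponent $\alpha=1$}

At $\alpha=1$ the cost is the mass, and finite cost no longer forces rectifiability. If paths are vector measures, as in \cite{xia2003}, the theorem remains true and is immediate.

\begin{proposition}\label{prop:one}
Let $\alpha=1$, and allow all $1$-currents of finite mass as components, with $\M_1=\M$. Then there is an optimal multi-path with $L=\lceil\|\mu^-\|/c\rceil<2\|\mu^-\|/c+1$ components. If $m=1$, these components are rectifiable.
\end{proposition}

\begin{proof}
Step 1 above gives a current of finite mass with boundary $\mu^+-\mu^-$. By weak-$*$ compactness of measures, there is one of least mass, say $T$. The list of $L$ copies of $T/L$ costs $\M(T)$. Every multi-path $(T_k)_k$ of finite cost satisfies $\sum_k\M(T_k)\ge\M(\sum_kT_k)\ge\M(T)$, so this list is optimal. If $m=1$, the derivative of $T$ is a measure. Then $T$ is given by a function of bounded variation, and so it is rectifiable.
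\end{proof}

For $m\ge2$ and rectifiable components, the value $\alpha=1$ has to be excluded from \cite[Theorem 3.3]{xs}.

\begin{example}
Let $m\ge2$ and $J=\{te_2:0\le t\le1\}$. Let $\mu^-=\Hone\res J$ and $\mu^+=\Hone\res(J+e_1)$. For every $c>0$, the cost $\M_1$ has no minimizer among multi-paths with rectifiable components.
\end{example}

\begin{proof}
Cut $J$ into $n$ equal pieces. Gather the mass of each piece at its midpoint, move it by $e_1$, and spread it out again. This is a rectifiable path of mass at most $1+1/n$, and splitting it into equal copies does not change the cost. So the infimum is at most $1$.

Suppose a multi-path has cost at most $1$. Its sum $T=\cur(M,\theta,\xi)$, where we take $\theta>0$ on $M$, has $\M(T)\le1$. Since the mass is finite, a cutoff shows that $T(d\phi)=\int\phi\,d(\mu^+-\mu^-)$ for every smooth Lipschitz $\phi$. The choice $\phi=x_1$ gives $\int_M(\xi\cdot e_1)\,\theta\,d\Hone=1$, and hence $\xi=e_1$ a.e. By the area formula, the projection of $M$ to the $x_2$-axis is Lebesgue null. So the image $\lambda$ of $\|T\|$ under this projection is singular.

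Now take $\phi=\sin(\pi x_1/2)\,\psi(x_2)$ with $0\le\psi\in C_c^\infty(\R)$. This gives
\[
\int_0^1\psi\,dt\le\frac\pi2\int\psi\,d\lambda .
\]
Thus a singular measure dominates Lebesgue measure on $[0,1]$, which is impossible.
\end{proof}

\end{document}
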